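# On the Asymptotic Limit of Pre-training in RL: A Short Proof and the Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training in reinforcement learning (RL) can at best reveal the distribution from which the test environment is drawn. Ye, Chen, Wang and Du (2023) exhibited a class of environments on which this knowledge asymptotically lowers the regret by a factor of at most 16. They conjectured that the factor can be taken arbitrarily close to 1. We give a short, self-contained proof of their theorem, for the same class and the same distributions, with the factor 1. Earlier arguments, including that of Lai (1987), compute an upper and a lower bound on the regret and divide them. We compare the two algorithms directly, and the only lower bound we need is that the regret diverges.

## 1 Introduction

An RL agent is often trained on many environments and then fine-tuned on a new one. If all of them are drawn independently from a distribution $\mathbb D$, the most that training can deliver is $\mathbb D$ itself. The value of pre-training is therefore at most the advantage of an agent that knows $\mathbb D$ over one that does not.

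Ye et al. (2023, Theorem 4.1) showed that this advantage can be small. Their environments are bandits with mean rewards in a unit cube, and $\mathbb D$ may have any positive continuous density. As the number of test episodes $K$ grows, the regret of every informed agent diverges. Moreover, it is asymptotically at least $c_0=1/16$ times the regret of one fixed uninformed agent.

Their proof estimates the two regrets separately. It imports a finite-time analysis of the upper confidence bound (UCB) algorithm and an instance-dependent lower bound. It then splits the ratio into four factors and controls the resulting integrals with Jensen's inequality and the Radon transform. Both estimates must capture the leading dependence on $K$ and $\mathbb D$, which then cancels. This raises a question: *can the ratio be bounded without finding the size of either regret?*

**Main contributions.** We show that it can.

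- We prove the theorem from two short lemmas. The first is a crude two-point bound showing that the regret diverges. The second compares an uninformed agent with an arbitrary competitor through one chain of inequalities. The tools are uniform continuity and the Cauchy–Schwarz and Minkowski inequalities. No result from bandit theory is invoked.
- The proof gives $c_0=1$, the best possible constant. This confirms the conjecture of Ye et al., in agreement with the classical asymptotics of Lai (1987).
- The comparison does not depend on the bandit structure. It applies to any compact class of Markov decision processes (MDPs) that can be estimated uniformly and whose optimal regret diverges.

## 2 Related Works

**Pre-training and Misspecified Priors.** The theorem we reprove is due to Ye et al. (2023), whose proof builds on Theorem 8.1 and Lemma 16.3 of Lattimore & Szepesvári (2020). Their paper also contains non-asymptotic results, which are independent of this theorem and are not treated here. Simchowitz et al. (2021) bound the loss from running a Bayesian algorithm with a wrong prior. Their bound is additive and grows polynomially with the horizon, whereas we need a multiplicative bound that is uniform in the horizon.

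**Bayesian Regret in Bandits.** The closest earlier result with a sharp constant is Theorem 3 of Lai (1987). For exponential families, under regularity conditions on the prior, it shows that the optimal Bayesian regret is asymptotic to a prior-dependent multiple of $\log^2K$, and that a prior-free UCB rule attains it. The discovery that the prior is worthless to first order thus belongs to Lai, and our contribution is the proof.

Lai's upper bound rests on boundary crossing theory. Kaufmann (2018, Theorem 10) gives a version of his lower bound for product priors. Atsidakou et al. (2023) prove finite-time upper bounds of order $\log^2K$, and Ren & Zhang (2024) give a sharp finite-time analysis of Lai's rule for Gaussian rewards. Deriving the theorem from this line of work requires both a UCB analysis and a matching $\log^2K$ lower bound. Our argument requires neither.

**Classical Techniques.** Our ingredients have well-known sources. The two-point method with the Hellinger affinity is Le Cam's (see Tsybakov, 2009, Chapter 2). Summing per-round lower bounds of order $1/k$ is also standard (e.g., Goldenshluger & Zeevi, 2013). A pilot stage of negligible cost appears in Kiefer & Sacks (1963). Rounding a pilot estimate is another device of Le Cam, and the local flatness of a continuous prior underlies the Bernstein–von Mises theorem (see van der Vaart, 1998, Section 5.7 and Chapter 10). Bounding the oscillation of a continuous function by a steep distance penalty is familiar from the theorem of Korovkin (1960). The step we have not seen elsewhere is to place that penalty inside the objective that the agent minimizes.

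## 3 Preliminary and Framework

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\varphi$ for the standard normal density. Logarithms are natural.

### 3.1 Bandits as Episodic MDPs

An episodic MDP with one state and one step per episode is a bandit. Fix any number of arms $N\ge2$ and let $\Omega=[0,1]^N$. In the instance $r\in\Omega$, each pull of arm $a$ returns an independent reward with law $\mathcal N(r_a,1)$. The gap of arm $a$ is
$$\Delta_a(r)=\max_b r_b-r_a\in[0,1].$$

This is the class used by Ye et al. They describe the rewards as 1-subgaussian and apply their lower bound in its unit-variance Gaussian form. Some choice of noise is necessary, since noiseless rewards allow bounded regret. Section 4.3 covers other choices.

### 3.2 Regret with Test-time Interaction

A $K$-episode algorithm $\mathcal B$ is a sequence of probability kernels $\pi_1,\dots,\pi_K$. In episode $k$ it draws an arm $a_k\sim\pi_k(\cdot\mid a_1,y_1,\dots,a_{k-1},y_{k-1})$ and observes the reward $y_k$. For a distribution $\mathbb D$ on $\Omega$ with density $p$, define
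$$\operatorname{Reg}_K(r,\mathcal B)=\sum_{k=1}^K\mathbb E_r\,\Delta_{a_k}(r),\qquad \operatorname{Reg}_K(\mathbb D,\mathcal B)=\int_\Omega p(r)\operatorname{Reg}_K(r,\mathcal B)\,\mathrm dr .$$
An informed agent $\mathcal A(\mathbb D,K)$ may choose its $K$-episode algorithm as a function of $\mathbb D$. An uninformed agent $\hat{\mathcal A}(K)$ must use the same one for every $\mathbb D$.

## 4 Results for the Asymptotic Setting

### 4.1 Hardness with the Optimal Constant

The following is Theorem 4.1 of Ye et al. (2023), with $1$ in place of $1/16$.

**Theorem 4.1.** *Let $N\ge2$ and let $\Omega$ be the class of Section 3.1. There is an algorithm $\hat{\mathcal A}$, whose only input is $K$, such that the following hold for every distribution $\mathbb D$ with a positive continuous density on $\Omega$ and every algorithm $\mathcal A$ with inputs $\mathbb D$ and $K$.*

1. *The informed regret diverges:*
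$$\lim_{K\to\infty}\operatorname{Reg}_K(\mathbb D,\mathcal A(\mathbb D,K))=+\infty .$$
2. *The informed agent gains nothing to first order:*
$$\liminf_{K\to\infty}\frac{\operatorname{Reg}_K(\mathbb D,\mathcal A(\mathbb D,K))}{\operatorname{Reg}_K(\mathbb D,\hat{\mathcal A}(K))}\ge1 .$$

The constant cannot be raised, because $\mathcal A$ may ignore $\mathbb D$ and run $\hat{\mathcal A}$.

Appendix A contains the full proof. The idea is that a short pilot stage yields an estimate $X$ near the true instance $r$. Around $X$, the unknown density is almost the constant $p(X)$. Multiplying an objective by a positive constant does not change its minimizers, so the agent can optimize the rest of its play without knowing $p(X)$.

### 4.2 Algorithm

There is one difficulty. The pilot occasionally lands far from $r$, and the agent's regret might be concentrated on those rare outcomes. We therefore have the agent overweight them in advance. Set
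$$m=\big\lceil(\log(K+1))^{1/5}\big\rceil,\qquad G=\Big\{0,\tfrac1{m^2},\tfrac2{m^2},\dots,1\Big\}^N,\qquad w(r,x)=1+m\|r-x\| .$$

**Pilot Stage.** Pull each arm $m^4$ times. Clip each sample mean to $[0,1]$ and round it down to a multiple of $m^{-2}$. Call the resulting vector $X\in G$, and let $q_r(x)=\Pr_r[X=x]$.

**Continuation Stage.** For $x\in G$ and a $K$-episode algorithm $\mathcal B$, define
$$J_x(\mathcal B)=\int_\Omega q_r(x)\,w(r,x)\operatorname{Reg}_K(r,\mathcal B)\,\mathrm dr .$$
This is finite and nonnegative. By the definition of an infimum, we can fix for each of the finitely many $x\in G$ an algorithm $\mathcal B_x$ such that
$$J_x(\mathcal B_x)\le J_x(\mathcal B)+1/|G|\qquad\text{for every $K$-episode algorithm }\mathcal B. \tag{1}$$
None of these objects involves $\mathbb D$.

> **Algorithm 1:** $\hat{\mathcal A}(K)$
>
> 1. Run the pilot stage and obtain $X$.
> 2. Run $\mathcal B_X$, starting it from an empty history.
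>
> In either stage, halt once $K$ episodes have been played in total.

The weight $w$ is large enough far from $x$ to dominate the variation of any fixed density once $m$ is large. Yet its average under the pilot tends to 1, since $\|r-X\|$ is typically of order $m^{-2}$. These two facts drive the comparison.

### 4.3 Extension to General MDP Classes

The next statement is not needed for Theorem 4.1. It records what the comparison uses. Here regret is the expected sum, over episodes, of the optimal value minus the value of the policy played.

**Proposition 4.2.** *Let $(\Omega,\rho)$ be a compact metric space of episodic MDPs with values in $[0,1]$, whose transition and reward laws depend measurably on the instance. Let $\mu$ be a Borel probability measure on $\Omega$. Suppose that:*

- *(a) for each $m\ge1$, some procedure plays a fixed number $n_m$ of episodes and returns a point $X$ of a fixed finite subset of $\Omega$, with $\mathbb E_{\mathcal M}\,\rho(X,\mathcal M)^2\le m^{-4}$ for all $\mathcal M\in\Omega$;*
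- *(b) $V_K=\inf_{\mathcal B}\operatorname{Reg}_K(\mu,\mathcal B)$ tends to infinity.*

*Then there is one uninformed algorithm for which both conclusions of Theorem 4.1 hold for every $\mathbb D$ with a positive continuous density with respect to $\mu$.*

The proof is in Appendix B. For bandits on $[0,1]^N$ with any fixed 1-subgaussian noise model, rounded sample means satisfy (a). In every such model, therefore, Point 1 of the theorem implies Point 2.

## 5 Conclusion and Future Work

The asymptotic hardness of pre-training follows from two facts: the regret diverges, and the test environment can be located approximately at a cost that does not depend on $K$. Using them directly shortens the proof and gives the optimal constant.

The theorem asks only that some uninformed algorithm exist, and we have used this freedom. Algorithm 1 solves a Bayesian planning problem, and we do not claim that it is computationally efficient. The longer analyses of Lai and of Ye et al. apply to practical UCB rules, and Lai's also identifies the exact rate. It would be interesting to know whether a direct comparison can handle such rules, or densities that vanish on part of $\Omega$.

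## A Omitted Proof for Theorem 4.1

### A.1 Notations

Let $\hat{\mathcal A}$ be Algorithm 1, and fix $\mathbb D$ with a positive continuous density $p$. Since $\Omega$ is compact, $L=\min p$ is positive and $U=\max p$ is finite. Define
$$\lambda_m=\max_{r,x\in\Omega}\frac{p(r)}{w(r,x)\,p(x)}\ \ge1 .$$
Because $w$ is symmetric, all $r,x\in\Omega$ satisfy
$$p(r)\le\lambda_m\,w(r,x)\,p(x)\qquad\text{and}\qquad p(x)\le\lambda_m\,w(r,x)\,p(r). \tag{2}$$

### A.2 Proof

We use two lemmas, both proved in Section A.3.

**Lemma A.1 (Divergence).** *Every $K$-episode algorithm $\mathcal B$ satisfies*
$$\int_\Omega\operatorname{Reg}_K(r,\mathcal B)\,\mathrm dr\ge2^{-N-8}\log(K+1).$$

**Lemma A.2 (Comparison).** *We have $\lambda_m\to1$ as $m\to\infty$, and every $K$-episode algorithm $\mathcal B$ satisfies*
$$\operatorname{Reg}_K(\mathbb D,\hat{\mathcal A}(K))\le Nm^4+\lambda_mU+\lambda_m^2\Big(1+\frac{2\sqrt N}{m}\Big)^2\operatorname{Reg}_K(\mathbb D,\mathcal B).$$

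Since $p\ge L$, Lemma A.1 shows that every algorithm has regret at least $2^{-N-8}L\log(K+1)>0$ under $\mathbb D$. This proves Point 1. Lemma A.2 with $\mathcal B=\mathcal A(\mathbb D,K)$ then gives
$$\frac{\operatorname{Reg}_K(\mathbb D,\hat{\mathcal A}(K))}{\operatorname{Reg}_K(\mathbb D,\mathcal A(\mathbb D,K))}\le\frac{Nm^4+\lambda_mU}{2^{-N-8}L\log(K+1)}+\lambda_m^2\Big(1+\frac{2\sqrt N}{m}\Big)^2 .$$
As $K\to\infty$ we have $m\to\infty$ and $m^4=o(\log K)$, so the right side tends to 1. Taking reciprocals proves Point 2. $\square$

### A.3 Proof of Lemmas

#### A.3.1 Proof of Lemma A.1

Fix an episode $k\in[K]$ and let $g(r)=\mathbb E_r\,\Delta_{a_k}(r)$. Consider the following instances, in which the two best arms are nearly tied:
$$Q=\Big\{r\in\Omega:\ \tfrac12\le r_2\le\tfrac34,\quad 0\le r_1-r_2\le\tfrac1{4\sqrt k},\quad r_a\le\tfrac12\text{ for }a\ge3\Big\}.$$
For $r\in Q$, put $t=r_1-r_2$, and let $r'$ be $r$ with its first two coordinates exchanged. Arm 1 has gap $t$ in $r'$, and every other arm has gap at least $t$ in $r$. Hence $\Delta_a(r)+\Delta_a(r')\ge t$ for every arm $a$.

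Under $r$, the sequence $(a_1,y_1,\dots,a_{k-1},y_{k-1},a_k)$ has density
$$f_r=\prod_{j\le k}\pi_j(a_j\mid a_1,y_1,\dots,a_{j-1},y_{j-1})\prod_{j<k}\varphi(y_j-r_{a_j})$$
with respect to counting measure on arms and Lebesgue measure on rewards. The identity
$$\sqrt{\varphi(y-u)\,\varphi(y-v)}=e^{-(u-v)^2/8}\,\varphi\big(y-\tfrac{u+v}2\big)$$
gives $\sqrt{f_rf_{r'}}\ge e^{-kt^2/8}f_{(r+r')/2}$ pointwise. Integrating, and using $kt^2\le1/16$ and Cauchy–Schwarz,
$$\tfrac12\le e^{-kt^2/4}\le\Big(\int\sqrt{f_rf_{r'}}\Big)^2\le\int\max(f_r,f_{r'})\int\min(f_r,f_{r'})\le2\int\min(f_r,f_{r'}).$$
Therefore
$$g(r)+g(r')\ge\int\big(\Delta_{a_k}(r)+\Delta_{a_k}(r')\big)\min(f_r,f_{r'})\ge\frac t4 .$$
The map $r\mapsto r'$ preserves $\Omega$ and Lebesgue measure, and $g\ge0$. Integrating over $Q$ in the coordinates $(t,r_2,\dots,r_N)$, we obtain
$$2\int_\Omega g(r)\,\mathrm dr\ge\int_Q\big(g(r)+g(r')\big)\,\mathrm dr\ge\frac1{2^{N-2}}\cdot\frac14\int_0^{1/(4\sqrt k)}\frac t4\,\mathrm dt=\frac{2^{-N-7}}k .$$
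Now sum over $k\in[K]$ and use $\sum_{k\le K}1/k\ge\log(K+1)$. $\square$

#### A.3.2 Proof of Lemma A.2

**The limit of $\lambda_m$.** Let $\varepsilon>0$. Since $\log p$ is uniformly continuous, there is $\delta>0$ such that $p(r)/p(x)\le1+\varepsilon$ whenever $\|r-x\|\le\delta$. If instead $\|r-x\|>\delta$ and $m\ge U/(L\delta)$, then $w(r,x)\ge U/L\ge p(r)/p(x)$. As $w\ge1$, the two cases give $1\le\lambda_m\le1+\varepsilon$ for all large $m$.

**The average weight.** Let $\bar y_a$ be the pilot sample mean of arm $a$. It has mean $r_a$ and variance $m^{-4}$. Clipping cannot move it further from $r_a$, so $|X_a-r_a|\le|\bar y_a-r_a|+m^{-2}$. Hence $\mathbb E_r\|X-r\|^2\le4Nm^{-4}$. By Minkowski's inequality, for every $r\in\Omega$,
$$\sum_{x\in G}q_r(x)\,w(r,x)^2=\mathbb E_r\big(1+m\|X-r\|\big)^2\le\Big(1+\frac{2\sqrt N}m\Big)^2 . \tag{3}$$

**The comparison.** The pilot incurs regret at most $Nm^4$. Given $r$ and $X=x$, the remaining episodes form a fresh run of $\mathcal B_x$ that is stopped early, and stopping only removes nonnegative terms from its regret. Thus
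$$
\begin{aligned}
\operatorname{Reg}_K(\mathbb D,\hat{\mathcal A}(K))-Nm^4
&\le\sum_{x\in G}\int_\Omega p(r)\,q_r(x)\operatorname{Reg}_K(r,\mathcal B_x)\,\mathrm dr\\
&\le\lambda_m\sum_{x\in G}p(x)\,J_x(\mathcal B_x)&&\text{by (2)}\\
&\le\lambda_mU+\lambda_m\sum_{x\in G}p(x)\,J_x(\mathcal B)&&\text{by (1)}\\
&\le\lambda_mU+\lambda_m^2\int_\Omega p(r)\Big[\sum_{x\in G}q_r(x)\,w(r,x)^2\Big]\operatorname{Reg}_K(r,\mathcal B)\,\mathrm dr&&\text{by (2)}\\
&\le\lambda_mU+\lambda_m^2\Big(1+\frac{2\sqrt N}m\Big)^2\operatorname{Reg}_K(\mathbb D,\mathcal B)&&\text{by (3).}\quad\square
\end{aligned}
$$

## B Omitted Proof for Proposition 4.2

Let $m$ be the largest integer in $[K]$ with $n_m\le\sqrt{V_K}$, or $m=1$ if there is none. By (b), $m\to\infty$ and $n_m=o(V_K)$.

In Algorithm 1, use the procedure from (a) as the pilot and its finite output set as $G$. Replace the Euclidean distance by $\rho$ and Lebesgue measure by $\mu$. Define $L$, $U$ and $\lambda_m$ as in Section A.1, with $p=\mathrm d\mathbb D/\mathrm d\mu$.

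By (a) and Minkowski's inequality, (3) holds with right side $(1+1/m)^2$. The other two paragraphs of Section A.3.2 apply unchanged, with pilot cost $n_m$. Hence $\lambda_m\to1$ and, for every $\mathcal B$,
$$\operatorname{Reg}_K(\mathbb D,\hat{\mathcal A}(K))\le n_m+\lambda_mU+\lambda_m^2(1+1/m)^2\operatorname{Reg}_K(\mathbb D,\mathcal B).$$
Since $\operatorname{Reg}_K(\mathbb D,\mathcal B)\ge LV_K\to\infty$, both conclusions follow as in Section A.2. $\square$
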